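# Predictive Dimension: Optimal Oracle Inequalities for Learning Structure and Motion from Events

Claude

*Autonomous unpublished manuscript*

**This paper determines the statistical price of learning a sparse representation of past events together with the dynamics that carry it into the future. Das, Daniilidis and Chaudhari bounded the prediction error by a multiple of an oracle's dynamics risk plus a logarithmic multiple of the ideal denoising risk, for finite libraries and bounded, sparsity-preserving dynamics. We reduce the first multiple to one and allow every library and every class of linear dynamics. Our remainder is governed by a dimension that equals the minimax estimation risk, up to absolute constants, in each instance. For wavelet packets, the logarithm disappears once the leading constant is 1+ε. We also forecast futures that the estimator has not seen. When both the basis and the operator are unknown, we find the minimax forecasting rate and, given enough windows, its exact constant.**

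## 1 Introduction

Donoho and Johnstone showed that a noisy signal can be denoised almost as well as if its best basis in a library were known [2]. Das, Daniilidis and Chaudhari brought this idea to event cameras [1]. They choose a basis and a linear operator so that denoised past events predict future events. Their main theorem compares the result with an oracle, and it motivates their Fast Feature Field representation.

That theorem leaves four questions open. First, it loses a constant factor against an oracle risk that is typically as large as the number of voxels. Second, it does not say whether its logarithmic factor is needed. Third, it requires the dynamics to preserve exact sparsity, which fails even for a translation by half a pixel. Finally, it evaluates the estimator on the same future that was used to fit it.

**Contributions of this paper**

- We prove an oracle inequality with leading constant one for every library and every class of linear dynamics. The estimator also recovers the past, and its estimation error is minimax optimal in each instance (Theorem 1).
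- We bound the remainder for finite libraries, wavelet packets, and continuous families of bases and motions (Theorem 2). Under the assumptions of [1], this reduces the logarithm and can remove it (Corollary 3).
- We show that the objective of [1] itself attains leading constant one when suitably tuned (Proposition 4).
- We prove an oracle inequality for unseen futures, with the optimal constant 2 in front of the logarithm. For unknown bases and operators, we give matching bounds for every number of windows (Theorems 5 and 6).

## 2 Results

### 2.1 Signals, libraries, dynamics and oracle risks

A window has $n$ voxels. As in [1], past and future events are

$$
e^-=\xi^-+\nu^-,\qquad \xi^+=A\xi^-+\zeta,\qquad e^+=\xi^++\nu^+, \tag{1}
$$

where $\xi^-\in\mathbb R^n$ is fixed and $\nu^-,\zeta,\nu^+$ are independent $N(0,I)$ vectors. The unknown matrix $A$ lies in a known class $\mathcal A$.

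A library $\mathcal L$ is a nonempty set of orthonormal bases. Write $x_{\mathcal B}$ for the coefficients of $x$ in $\mathcal B$, and let $N(x)=\min_{\mathcal B\in\mathcal L}\|x_{\mathcal B}\|_0$. A finite library has $M_n$ distinct vectors. Vector norms are Euclidean and matrix norms are operator norms. The letters $c,C$ denote positive absolute constants that may change between lines, and $\asymp$ means equality up to such constants.

**Oracle risks.** The ideal denoising risk is

$$
R=R_{\rm denoising}=\min_{\mathcal B\in\mathcal L}\sum_i\min\big((\xi^-_{\mathcal B})_i^2,1\big).
$$

Let $\mathcal B^*$ attain this minimum. If no basis does, our statements hold for any fixed $\mathcal B^*$, with its sum as $R$. Let $P$ project onto the $k^*$ vectors of $\mathcal B^*$ for which $|(\xi^-_{\mathcal B^*})_i|>1$, and put $x^*=P\xi^-$. Then $R=k^*+\|\xi^--x^*\|^2$. The oracle's representation and dynamics risk are

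$$
\xi^*=Pe^-,\qquad R_{\rm dynamics}=\inf_{A'\in\mathcal A}\|\xi^+-A'\xi^*\|^2 .
$$

**The existing guarantee.** The theorem in [1] takes a finite library and two assumptions:

- **(H1)** $\|A'\|\le a$.
- **(H2)** $N(A'x)\le bN(x)$ for all $x$, where $b\ge1$.

We read these as conditions on every $A'\in\mathcal A$, which is how the proof in [1] uses them. Let $\Lambda_n=\lambda^2(1+\sqrt{2\log M_n})^2$ with $\lambda>8$. Let $x(\mathcal B)$ be $e^-$ hard-thresholded at $\sqrt{\Lambda_n}$ in the basis $\mathcal B$. The estimator minimizes

$$
\|e^+-A'x(\mathcal B)\|^2+\Lambda_n\|x(\mathcal B)_{\mathcal B}\|_0 \tag{2}
$$

over $A'$ and $\mathcal B$, and sets $\hat\xi^-=x(\hat{\mathcal B})$. Theorem 1 of [1] states that, with probability at least $1-C/M_n$,

$$
\|\xi^+-\hat A\hat\xi^-\|^2\le c_1R_{\rm dynamics}+c_2\Lambda_nR, \tag{3}
$$

where $c_1,c_2$ are unspecified constants depending on $a,b,\lambda$.

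### 2.2 Joint fitting matches the oracle for every library and every class of dynamics

For a nonempty set $K$ in Euclidean space, consider collections of its points that lie in a ball of some radius $r>0$ and have mutual distances at least $r/2$. The *doubling dimension* $\operatorname{ddim}K$ is the logarithm of the largest size of such a collection. Define the *predictive dimension* at sparsity $k$ by

$$
d_k=\operatorname{ddim}K_k,\qquad K_k=\{(x,A'x):N(x)\le k,\ A'\in\mathcal A\}.
$$

Because the dynamics are linear, $K_k$ is a cone, whatever $\mathcal A$ and $\mathcal L$ are. It therefore looks the same at every scale, and one number describes its statistical difficulty.

Choose any numbers $D_k\ge d_k$. Let $(\hat A,\hat{\mathcal B},\hat\xi^-)$ minimize

$$
\|e^--x\|^2+\|e^+-A'x\|^2+2C_0D_{\|x_{\mathcal B}\|_0} \tag{4}
$$

over $A'\in\mathcal A$, $\mathcal B\in\mathcal L$ and $x\in\mathbb R^n$. Here $C_0$ is the absolute constant of Lemma 7. Any measurable choice within 1 of the infimum suffices.

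**Theorem 1.** *Let $\mathcal L$ be any library and $\mathcal A$ any nonempty set of matrices.*

*(a) For $A\in\mathcal A$, $\xi^-\in\mathbb R^n$ and $u\ge1$, put*

$$
\Psi=\|\xi^--x^*\|^2+\|A(\xi^--x^*)\|^2+D_{k^*}+u\ \le\ (1+\|A\|^2)R+D_{k^*}+u .
$$

*With probability at least $1-3\mathrm e^{-u}$,*

$$
\|\xi^+-\hat A\hat\xi^-\|^2\le R_{\rm dynamics}+C\Psi, \tag{5}
$$

$$
\|\hat\xi^--\xi^-\|^2+\|\hat A\hat\xi^--A\xi^-\|^2\le C\Psi, \tag{6}
$$

$$
R_{\rm dynamics}\ge\|\zeta\|^2-C\Psi. \tag{7}
$$

*This remains true if the three noise vectors are dependent and each merely satisfies $\mathbb E\exp\langle v,\cdot\rangle\le\exp(\|v\|^2/2)$ for all $v$.*

*(b) In the Gaussian model, for every $1\le k\le n$,*

$$
\frac{d_k}{160}\le\inf_{\tilde\xi,\tilde\mu}\ \sup_{N(\xi^-)\le k,\ A\in\mathcal A}\mathbb E\big[\|\tilde\xi-\xi^-\|^2+\|\tilde\mu-A\xi^-\|^2\big]\le Cd_k .
$$

*The infimum is over all estimators based on $(e^-,e^+)$. With $D_k=d_k$, the minimizer of (4) attains the upper bound for all $k$ at once.*

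The proof is in Sec. S.1. By Hoeffding's lemma, part (a) covers binary events drawn independently given their means $\xi^\pm\in[0,1]^n$.

Eqn. (7) explains why the leading constant matters. When $\Psi=o(n)$, the oracle risk is at least $(1-o(1))n$. Any $c_1>1$ in (3) then leaves a slack of order $n$, which is the error of the raw events $e^+$.

Eqn. (6) says that the scene structure is recovered, and the objective (2) does not guarantee this. Take $\mathcal A=\{0\}$, the cardinal and Hadamard bases, and $\xi^-=(\sqrt n,0,\dots,0)$, so that $R=1$. With probability tending to one, thresholding keeps one cardinal coefficient and no Hadamard coefficient. Then (2) returns $\hat\xi^-=0$, whose squared error is $n$. By Theorem 2(a) below, the error in (6) is $O(\log n)$.

### 2.3 The logarithmic factor can be reduced or removed

Put

$$
h_M(r)=r\log(\mathrm e+M/r),\qquad h_M(0)=0.
$$

This function is increasing, and $h_M(r)\ge r$.

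**Tree libraries.** Split $\mathbb R^n$ recursively into a fixed number, at least two, of orthogonal subspaces of equal dimension. Give each node an orthonormal basis of its subspace. Each pruning of this tree yields a basis of $\mathbb R^n$, formed from its leaves. Wavelet packets are such a library [3]. The *effective size* of a finite library is $M=n$ for a tree library and $M=M_n$ otherwise.

**Continuous families.** A set of matrices has *cost* $s=p\log(\mathrm eq)$ if it lies in the image of a polynomial map on $\mathbb R^p$ of degree at most $q$, where $q\ge1$. A single matrix has cost 0. Every set of $n\times n$ matrices has cost $n^2$.

**Theorem 2.** *Let $1\le k\le n$.*

*(a) If $\mathcal L$ has effective size $M$ and (H2) holds, then $d_k\le Ch_M(bk)$.*

*(b) Let $\mathcal L=\{U\mathcal B:U\in\mathcal U,\ \mathcal B\in\mathcal L_0\}$, where $\mathcal L_0$ has effective size $M$ and $\mathcal U$ is a set of orthogonal matrices of cost $s$. If $\mathcal A$ has cost $s'$, then $d_k\le C(h_M(k)+s+s')$.*

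*(c) If $\mathcal A$ contains a multiple of the identity, then $d_k\ge c\,h_n(k)$ for every library.*

Sec. S.2 gives the proof. As an example, take the pixel basis of a periodic square grid with odd side length. Let $\mathcal A$ consist of all real translations, defined by trigonometric interpolation. A generic translation spreads one pixel over the whole grid, so (H2) needs $b\ge n$. However, the matrix entries are polynomials of degree at most $\sqrt n$ in two sines and two cosines. Hence $s'=O(\log n)$ and $d_k\asymp h_n(k)$. Unknown sub-pixel motion does not change the denoising rate.

**Corollary 3.** *Assume (H1) and (H2), and take $D_k$ from Theorem 2(a), with $D_0=0$. For $u\ge1$, with probability at least $1-3\mathrm e^{-u}$,*

$$
\|\xi^+-\hat A\hat\xi^-\|^2\le R_{\rm dynamics}+C\big(a^2R+h_M(bR)+u\big). \tag{8}
$$

*For each $0<\varepsilon\le1$, the same estimator satisfies, with probability at least $1-C\mathrm e^{-c\varepsilon n}$,*

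$$
\|\xi^+-\hat A\hat\xi^-\|^2\le(1+\varepsilon)R_{\rm dynamics}+C\Big(a^2+b\log\big(\mathrm e+\tfrac{M}{\varepsilon n}\big)\Big)R. \tag{9}
$$

For $R\ge1$ and $u=1+\log M_n$, Eqn. (8) gives (3) with $c_1=1$. Eqn. (9) instead spends a small fraction of the oracle risk to shrink the logarithm. For wavelet packets, the example considered in [1], the factor on $R$ becomes $C(a^2+b\log(2/\varepsilon))$. It does not grow with $n$.

The leading constant can also be improved without changing the form of the objective.

**Proposition 4.** *There is an absolute constant $C_1$ with the following property. Assume (H1) and (H2), let $u\ge1$, and replace $\Lambda_n$ in the threshold and in (2) by any $\Lambda\ge C_1b\log(\mathrm e+M/u)$. With probability at least $1-3\mathrm e^{-u}$, the minimizer satisfies*

$$
\|\xi^+-\hat A\hat\xi^-\|^2\le R_{\rm dynamics}+C(1+a^2)(\Lambda R+u).
$$

The original $\Lambda_n$ qualifies when $\lambda\ge C\sqrt b$. Corollary 3 and Proposition 4 are proved in Sec. S.3.

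### 2.4 Forecasting unseen events with the exact constant

Consider $T$ windows that obey (1), with a common operator $A$, arbitrary fixed pasts $\xi_t^-$, and independent Gaussian noises. A *forecast* $\hat f_t$ may use randomization and all the observed events except $e_t^+$.

Let $\mathcal L_0$ have $M_n$ vectors, and let $\mathcal U$ be a set of orthogonal matrices of cost $s$. The oracle picks one rotation, and then a basis for each window:

$$
R=\min_{U\in\mathcal U}\sum_{t=1}^T\min_{\mathcal B\in\mathcal L_0}\sum_i\min\big(((\xi_t^-)_{U\mathcal B})_i^2,1\big),\qquad
R_{\rm dynamics}=\inf_{A'\in\mathcal A}\sum_{t=1}^T\|\xi_t^+-A'\xi_t^*\|^2 .
$$

These are the risks of Sec. 2.1 for the stacked signal. The choice $\mathcal U=\{I\}$ gives the denoising oracle of [1] in each window.

**Theorem 5.** *Let $\mathcal A$ be a linear space of matrices of dimension $p$, and let $0<\varepsilon\le1/2$. For $A\in\mathcal A$, write $a=\|A\|$ and $E=\max_t\|A\xi_t^-\|^2$. The forecasts of Sec. 4, which do not use $a$, $E$ or $R$, satisfy*

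$$
\begin{aligned}
\sum_{t=1}^T\mathbb E\|\xi_t^+-\hat f_t\|^2\le{}&\mathbb ER_{\rm dynamics}+\frac{2a^2}{(1-\varepsilon)^2}\,h_{TM_n}(R)\\
&+Ca^2(R+s+1)\log\frac1\varepsilon+3p+2E\min(p,n).
\end{aligned}
\tag{10}
$$

No sparsity is required of $A$. The terms involving $s$, $p$ and $E$ are paid once, however many windows there are. The constant 2 may be compared with the best-basis factor $(1-8/\lambda)^{-1}\Lambda_n$ of [2], on which (3) rests. That factor is at least $864\log M_n$.

We next remove the library altogether. Let $\Theta$ be the set of instances such that

- $\|A\|\le1$ and $\|A\xi_t^-\|^2\le E$ for every $t$;
- every $\xi_t^-$ has at most $k$ nonzero coefficients in one common, unknown orthonormal basis.

A forecaster who knows $A$ and $\xi_t^-$ has risk $n$. The minimax excess risk is therefore

$$
\rho=\inf_{\hat f}\ \sup_\Theta\ \frac1T\sum_{t=1}^T\mathbb E\|\xi_t^+-\hat f_t\|^2-n .
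$$

**Theorem 6.** *For all $1\le k\le n$, $T\ge1$ and $E>0$,*

$$
\rho\asymp\min\Big\{E,\ k\log\Big(\mathrm e+\frac nk\Big)+\frac{n(n+E)}T\Big\}.
$$

*If $n/k\to\infty$, $E\ge2k\log(n/k)$ and $n(n+E)/T=o(k\log(n/k))$, then*

$$
\rho=(2+o(1))\,k\log(n/k).
$$

*The last statement also holds with $\mathbb ER_{\rm dynamics}/T$ in place of $n$ inside the supremum, where the oracle ranges over all bases and all matrices.*

Secs. S.4 and S.5 prove Theorems 5 and 6. The lower bound with constant 2 holds even when the basis and the operator are known. With enough windows, learning both of them costs nothing to first order.

## 3 Discussion and Related Work

**Model selection and local entropy.** The closest result is Theorem 1 of [1], and we know of no later strengthening of it. Penalties of order $k\log(M/k)$ and chaining bounds for nonlinear models come from Barron, Birgé and Massart [4, 5]. The description of minimax risk by local entropy goes back to Le Cam and Birgé; see [6], and Prasadan and Neykov [7] for star-shaped sets. Eqn. (6) and Theorem 1(b) apply this theory to the cones $K_k$. Eqn. (5) needs a further step, because the dynamics oracle is random and is fitted to the same innovation $\zeta$ that appears in the loss.

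**Aggregation.** Exponential weights [8] and Q-aggregation [9, 10] give leading constant one for families of projections. Under (H2), they can be applied to $e^+$ alone. They then return a mixture of projections of the future, with no operator and no representation of the past. That reduction needs a sparse future and cannot forecast. Theorem 1 returns a single operator, basis and representation without (H2).

**Unknown bases.** The constant 2 for sparse denoising in a known basis is due to Donoho, Johnstone, Hoch and Stern [11], and our block prior is the standard one for that problem. Klopp, Lu, Tsybakov and Zhou [12] study denoising in more general factor models, which include unknown dictionaries. Their rates match for finite coefficient alphabets, and their bounds for real coefficients have a logarithmic gap. For orthonormal bases, Lemma 9 has no such extra factor and keeps the constant 2, with no bound on amplitudes. Theorem 6 also accounts for learning the dynamics from noisy inputs.

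**Sources of the proof techniques.** Our denoiser is a continuous-time form of the progressive mixtures of Barron, Catoni and Yang [13, 14], analyzed through the identity behind Duncan's theorem [15]. We start the mixture at a positive time and use a fractional moment, which permits weights of infinite total mass. The regression step is a matrix version of the Forster–Warmuth estimator [16]. Lemma 8 is an auxiliary covering bound of the kind studied by Zhang and Kileel [17]. Its proof uses Alon's rank argument [18].

**Limitations and directions for future work.** We do not claim efficient algorithms, and the constants denoted by $C$ are not optimized. The leading constant one uses the assumption $A\in\mathcal A$. The lower bound in Theorem 1(b) concerns estimation error. It is not a lower bound on the gap in (5), since an estimator that sees $e^+$ can fit part of $\zeta$. The lower bound in Theorem 6 does concern the prediction loss itself. Its windows have independent noises, and forecasting along a single dependent trajectory is not treated here.

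## 4 Materials and Methods

### Construction of the representation in Theorem 5

Stack the pasts into vectors $e^-,\xi^-\in\mathbb R^{nT}$. There are $TM_n$ pairs $(t,\varphi)$ consisting of a window and a vector of $\mathcal L_0$. For a set $S$ of $k$ such pairs, let $V_S$ consist of all $(x_1,\dots,x_T)$ of the form

$$
x_t=U\sum_{\varphi:(t,\varphi)\in S}c_{t,\varphi}\,\varphi,\qquad U\in\mathcal U,\quad c\in\mathbb R^S.
$$

Put $\delta_S=\max(1,\operatorname{ddim}V_S)$ and $\pi_S=2^{-k-1}/\binom{TM_n}{k}$, so that $\sum_S\pi_S\le1$. Let $G_S$ be a maximal subset of $V_S$ with mutual distances at least $\sqrt{\delta_S}$. Give each of its points the weight

$$
w_S=\big(\pi_S\,\varepsilon^{8\delta_S}\big)^{1/(1-\varepsilon)}.
$$

Draw an independent standard Brownian bridge $(B_\tau)_{0\le\tau\le1}$ in $\mathbb R^{nT}$, and set $Y_\tau=\tau e^-+B_\tau$. Define

$$
m_\tau=\frac{\sum_S\sum_{f\in G_S}w_S\,f\,\mathrm e^{\langle f,Y_\tau\rangle-\tau\|f\|^2/2}}{\sum_S\sum_{f\in G_S}w_S\,\mathrm e^{\langle f,Y_\tau\rangle-\tau\|f\|^2/2}},
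\qquad
\bar\xi=\frac1{1-\varepsilon}\int_\varepsilon^1m_\tau\,d\tau . \tag{11}
$$

The sums converge absolutely, uniformly on $[\varepsilon,1]$, because separated sets have polynomial growth.

### Construction of the forecasts

Let $H$ be the orthogonal projection of $\mathbb R^{nT}$ onto $\{(A'\bar\xi_1,\dots,A'\bar\xi_T):A'\in\mathcal A\}$, with $n\times n$ blocks $H_{tt'}$. Set

$$
\hat f_t=(I-H_{tt})\sum_{t'\ne t}H_{tt'}e^+_{t'} . \tag{12}
$$

The sum equals $\hat A_t\bar\xi_t$, where $\hat A_t\in\mathcal A$ is fitted by least squares after replacing $e_t^+$ by zero.

### Standard facts used in the proofs

The first three facts follow from the definition of $\operatorname{ddim}$, volume comparison, and repeated use of maximal packings, respectively.

- **(F1)** $\operatorname{ddim}$ is monotone under inclusion, and $\operatorname{ddim}\bigcup_{j\le J}V_j\le\log J+\max_j\operatorname{ddim}V_j$.
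- **(F2)** A $k$-dimensional subspace has $\operatorname{ddim}$ between $k\log2$ and $k\log5$. In particular, $d_k\ge k\log2$.
- **(F3)** The part of $K$ in a ball of radius $r$ is covered by at most $\mathrm e^{j\operatorname{ddim}K}$ balls of radius $2^{-j}r$, for each integer $j\ge0$.
- **(F4)** *Dudley's inequality* [19, Theorem 8.1.6]. Suppose $\mathbb E\mathrm e^{\langle v,g\rangle}\le\mathrm e^{3\|v\|^2}$ for all $v$. For a bounded set $V$ with covering numbers $\mathcal N(V,\eta)$ and any $z\ge0$, with probability at least $1-2\mathrm e^{-z}$,
$$
\sup_{f,f'\in V}|\langle g,f-f'\rangle|\le C\Big(\int_0^\infty\sqrt{\log\mathcal N(V,\eta)}\,d\eta+\sqrt z\operatorname{diam}V\Big).
$$
- **(F5)** *Fano's inequality.* If $J\ge2$ distributions each have Kullback–Leibler divergence at most $\kappa$ from a common distribution, every test among them has average error at least $1-(\kappa+\log2)/\log J$.

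# Supplementary Materials

## S.1 Proof of Theorem 1

We first control the noise uniformly over all candidates. We then apply this control to the observation noise, which gives (6). Applying it to the innovation alone compares both the estimator and the oracle with $\|\zeta\|^2$.

**Lemma 7.** *There is an absolute constant $C_0\ge1$ with the following property. Let $V_0,\dots,V_n$ be fixed sets, let $D_k\ge\max(\operatorname{ddim}V_k,k\log2)$, and let $\theta$ be a fixed vector. Let $g$ be as in (F4), and let $u\ge1$. With probability at least $1-\mathrm e^{-u}$, for all $k$ and all $f\in V_k$,*

$$
2|\langle g,f-\theta\rangle|\le\tfrac12\|f-\theta\|^2+C_0(D_k+u).
$$

*Proof.* For $j\ge0$, let $V$ consist of $\theta$ and the points of $V_k$ within $2^j$ of $\theta$. By (F3), its entropy integral is at most $C2^j\sqrt{D_k+1}$. Apply (F4) with $z=u+k+j+2$. Summed over $k$ and $j$, the failure probabilities total less than $\mathrm e^{-u}$. Outside these events,

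$$
|\langle g,f-\theta\rangle|\le C2^j\big(\sqrt{D_k+u}+\sqrt j\big)\quad\text{whenever } f\in V_k,\ \|f-\theta\|\le2^j .
$$

Since $\sqrt j\le2^{j/2}$, Young's inequality bounds twice the right side by $4^j/16+C(D_k+u)$. The smallest admissible $j$ satisfies $4^j\le1+4\|f-\theta\|^2$. ∎

**Estimation.** Put $\mu=A\xi^-$ and $\theta=(\xi^-,\mu)$. Then $(e^-,e^+)=\theta+g$ with $g=(\nu^-,\zeta+\nu^+)$. By Hölder's inequality with three equal exponents, $g$ satisfies the condition of (F4), even for dependent noises.

Let $\hat f=(\hat\xi^-,\hat A\hat\xi^-)$ and $\hat k=\|\hat\xi^-_{\hat{\mathcal B}}\|_0$. Compare the objective (4) with its value at $f=(x,Ax)$, where $x$ has $k$ nonzero coefficients in some basis of $\mathcal L$. Expanding the squares and applying Lemma 7 to the sets $K_k$ gives

$$
\tfrac12\|\hat f-\theta\|^2+C_0D_{\hat k}\le\tfrac32\|f-\theta\|^2+3C_0D_k+2C_0u+1. \tag{S1}
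$$

With $x=x^*$, this yields $\|\hat f-\theta\|^2+D_{\hat k}\le C\Psi$, which proves (6).

**Comparison with the oracle.** For any $f=(x,A'x)$,

$$
\|\xi^+-A'x\|^2-\|\zeta\|^2=\|A'x-\mu\|^2-2\langle(0,\zeta),f-\theta\rangle. \tag{S2}
$$

Apply Lemma 7 to the noise $(0,\zeta)$. At $f=\hat f$ we obtain

$$
\|\xi^+-\hat A\hat\xi^-\|^2-\|\zeta\|^2\le\tfrac32\|\hat f-\theta\|^2+C_0(D_{\hat k}+u)\le C\Psi. \tag{S3}
$$

The lemma is uniform in $f$, so it also covers every random point $(\xi^*,A'\xi^*)\in K_{k^*}$. Hence (S2) gives

$$
R_{\rm dynamics}-\|\zeta\|^2\ge-\tfrac12\|\xi^*-\xi^-\|^2-C_0(D_{k^*}+u).
$$

Now $\|\xi^*-\xi^-\|^2=\|x^*-\xi^-\|^2+\|P\nu^-\|^2$. Apply Lemma 7 a third time, with noise $\nu^-$, center $0$, and $V_{k^*}$ the range of $P$; the other sets are $\{0\}$. At $f=P\nu^-$ it gives $\|P\nu^-\|^2\le C(k^*+u)\le C\Psi$. This proves (7). Eqns. (7) and (S3) give (5), and the three events fail with total probability at most $3\mathrm e^{-u}$.

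**Optimality.** For the upper bound in (b), take $x=\xi^-$ in (S1) and integrate over $u$, using that $d_k$ is nondecreasing and at least $\log2$.

For the lower bound, choose $J=\mathrm e^{d_k}$ points of $K_k$ in a ball of radius $r$, with mutual distances at least $r/2$. We have $J\ge5$ because $K_k$ contains a line. Since $K_k$ is a cone, we may rescale so that $r^2=d_k/4$.

The data have law $N(\theta,\operatorname{diag}(I,2I))$. Each of the $J$ laws thus has divergence at most $r^2/2=d_k/8$ from the law at the center of the ball. By (F5), every test errs with average probability at least $1-\frac18-\frac{\log2}{\log5}>0.4$. An estimate at distance less than $r/4$ from the true point identifies that point. The maximal risk is therefore at least $0.4\,r^2/16=d_k/160$. ∎

## S.2 Proof of Theorem 2

**Counting supports.** Let $J_k$ be the number of $k$-element sets contained in some basis of a finite library. We claim that

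$$
\log J_k\le Ch_M(k). \tag{S4}
$$

For $M=M_n$, this follows from $\log\binom Mk\le h_M(k)+k$.

For a tree library, let $j_0$ be the first depth at which the full tree, extended if necessary, has at least $k$ nodes. There are at most $2k$ nodes of smaller depth. The leaves of a pruning at those depths can therefore be chosen in at most $4^k$ ways, and each choice supplies at most $n$ vectors. All depths from $j_0$ onward supply at most $n(1+\log_2(n/k))$ vectors. Thus

$$
J_k\le4^k\Big(\frac{\mathrm en}{k}\big(2+\log_2\tfrac nk\big)\Big)^k,
$$

which gives (S4) with $M=n$.

**Part (a).** Let $k'=\min(\lfloor bk\rfloor,n)$. By (H2), $K_k$ lies in a union of $J_kJ_{k'}$ subspaces of dimension $k+k'$. Apply (F1), (F2) and (S4).

**Lemma 8.** *Let $V$ lie in the image of a polynomial map $F(z_1,z_2,z_3)$ of degree at most $q_i$ in $z_i\in\mathbb R^{p_i}$, where $q_i\ge1$. Then $\operatorname{ddim}V\le C\sum_ip_i\log(\mathrm eq_i)$.*

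*Proof.* Take $J\ge2$ points $f_j\in V$ in a ball of radius $r$, with mutual distances at least $r/2$. Put $\ell=\lceil16\log J\rceil\le18\log J$ and

$$
Q_j(f)=\Big(1-\frac{\|f-f_j\|^2}{4r^2}\Big)^\ell .
$$

Then $Q_j(f_j)=1$, and $0\le Q_j(f_i)\le(15/16)^\ell\le1/J$ for $i\ne j$. The matrix $(Q_j(f_i))$ is strictly diagonally dominant, so the polynomials $Q_j\circ F$ are linearly independent. Their degree in $z_i$ is at most $2\ell q_i$. Counting monomials, and omitting empty blocks of variables,

$$
\log J\le\sum_i\log\binom{2\ell q_i+p_i}{p_i}\le\sum_ip_i\log\Big(\mathrm e\big(1+\tfrac{2\ell q_i}{p_i}\big)\Big).
$$

Use $1+2\ell q/p\le500q\,(1+\ell/(250p))$ and $\log(1+x)\le x$. The right side is then at most $\sum_ip_i\log(500\mathrm eq_i)+3\ell/250$. Finally, $3\ell/250\le\frac12\log J$. ∎

**Part (b).** Let the columns of $\Phi$ be $k$ vectors from a basis of $\mathcal L_0$. The set of pairs $(U\Phi z,A'U\Phi z)$ lies in a polynomial image whose three blocks of variables are $z\in\mathbb R^k$, the parameters of $U$, and the parameters of $A'$. Lemma 8 bounds its dimension by $C(k+s+s')$. The set $K_k$ is a union of $J_k$ such sets, so (F1) and (S4) finish the proof.

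**Part (c).** The set $K_k$ contains a scaled isometric copy of the $k$-sparse vectors in one basis. Form $k$ disjoint blocks of $L=\lfloor n/k\rfloor$ coordinates, and place one entry $\pm1$ in each block. This gives $(2L)^k$ vectors of norm $\sqrt k$.

By the binomial entropy bound, at most $\mathrm e^{0.38k}(2L)^{k/8}$ of these vectors differ from a given one in fewer than $k/8$ blocks. Greedy selection yields a family with mutual distances at least $\sqrt k/2$. The logarithm of its size is at least $k(\frac78\log(2L)-0.38)\ge c\,h_n(k)$. ∎

## S.3 Proofs of Corollary 3 and Proposition 4

Both proofs use the inequality

$$
h_M(r)\le r\log(\mathrm e+M/u)+u\qquad(r\ge0,\ u>0). \tag{S5}
$$

It is immediate for $r\ge u$. For $r<u$, it follows from $r\log(u/r)\le u$.

**Corollary 3.** Eqn. (8) follows from (5), $k^*\le R$ and $R\le h_M(bR)$.

For (9), let $X=C\Psi$ be the remainder in (5) and (7). By (S5), there is an absolute constant $C'$ such that

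$$
X\le X_0+C'u,\qquad X_0=C'\big(a^2+b\log(\mathrm e+M/u)\big)R .
$$

Take $u=\varepsilon n/(4C')$. If $u<1$, the probability claim is trivial for suitable constants. Otherwise, the chi-square lower tail gives $\|\zeta\|^2\ge n/2$ except with probability $\mathrm e^{-n/16}$. Then (7) gives $n/2\le R_{\rm dynamics}+X$, so

$$
X\le X_0+\tfrac\varepsilon2(R_{\rm dynamics}+X).
$$

Hence $X\le2X_0+\varepsilon R_{\rm dynamics}$, and (9) follows from (5). ∎

**Proposition 4.** Let $V_k=\{f:N(f)\le bk\}$ and $\mu=A\xi^-$. By (S4), (F1) and (F2), $\operatorname{ddim}V_k\le Ch_M(bk)$. Take $C_1\ge32$ sufficiently large. Lemma 7 and (S5) show that, with probability at least $1-2\mathrm e^{-u}$,

$$
2|\langle g,f-\mu\rangle|\le\tfrac12\|f-\mu\|^2+\tfrac12\Lambda k+Cu \tag{S6}
$$

for all $k$, all $f\in V_k$, and both $g=\zeta+\nu^+$ and $g=\zeta$.

Let $\tilde x=x(\mathcal B^*)$ have $\tilde k$ nonzero coefficients, and let $\hat\xi^-$ have $\hat k$. Comparing (2) with its value at $(A,\mathcal B^*)$ gives

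$$
\|\hat A\hat\xi^--\mu\|^2+\Lambda\hat k\le3a^2\|\tilde x-\xi^-\|^2+3\Lambda\tilde k+Cu. \tag{S7}
$$

Write $\xi_i,\nu_i,\tilde x_i$ for the coordinates of $\xi^-,\nu^-,\tilde x$ in $\mathcal B^*$. Put $Z_i=\nu_i^2\mathbf 1\{\nu_i^2>\Lambda/4\}$. Then

$$
(\tilde x_i-\xi_i)^2+\Lambda\mathbf 1\{\tilde x_i\ne0\}\le5\min(\xi_i^2,\Lambda)+9Z_i .
$$

Indeed, if $\nu_i^2\le\Lambda/4$, a kept coordinate has $\xi_i^2\ge\Lambda/4$ and a discarded one has $\xi_i^2\le9\Lambda/4$. Otherwise, the left side is at most $5\nu_i^2$ for a kept coordinate and $9\nu_i^2$ for a discarded one.

Also, $\mathbb E\mathrm e^{Z_i/8}\le1+\mathrm e^{-\Lambda/32}\,\mathbb E\mathrm e^{\nu_i^2/4}=1+\sqrt2\,\mathrm e^{-\Lambda/32}$. Since $n\mathrm e^{-\Lambda/32}\le u$, Markov's inequality gives $\sum_iZ_i\le Cu$ except with probability $\mathrm e^{-u}$. The right side of (S7) is therefore at most $C(1+a^2)(\Lambda R+u)$.

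By (S6) with $g=\zeta$, a bound of the same form holds for $\|\xi^+-\hat A\hat\xi^-\|^2-\|\zeta\|^2$. Applying (S6) to each $A'\xi^*\in V_{k^*}$ gives $R_{\rm dynamics}-\|\zeta\|^2\ge-\Lambda k^*/2-Cu$. Subtracting proves the claim. ∎

## S.4 Proof of Theorem 5

We first bound the error of the representation. We then show that the regression step passes this error on without losing a constant factor.

**Lemma 9.** *The representation (11) satisfies*

$$
\mathbb E\|\bar\xi-\xi^-\|^2\le\frac{2}{(1-\varepsilon)^2}\,h_{TM_n}(R)+C(R+s+1)\log\frac1\varepsilon .
$$

*Proof.* Write $\xi=\xi^-$ and $\beta=1-\varepsilon$.

*Step 1: a sum over each net.* Fix $S$, and put $\delta=\delta_S$ and $r_i=2^{i+1}\sqrt\delta/\varepsilon$. A ball of radius less than $\sqrt\delta/2$ holds at most one point of $G_S$. By (F3), at most $\exp\{\delta(i+3+\log_2(1/\varepsilon))\}$ points of $G_S$ lie within $r_i$ of $\xi$. Summing over shells, and using $\delta\ge1$ and $\varepsilon\le1/2$,

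$$
\sum_{f\in G_S}\mathrm e^{-\varepsilon^2\|f-\xi\|^2/4}\le\mathrm e^{\delta(3+\log_2(1/\varepsilon))}\Big(1+\sum_{i\ge1}\mathrm e^{\delta(i-4^{i-1})}\Big)\le\varepsilon^{-8\delta}. \tag{S8}
$$

*Step 2: a risk identity.* The process $W_\tau=Y_\tau-\tau\xi$ is a standard Brownian motion. For now, restrict the sums in (11) to finitely many pairs $(S,f)$. Define

$$
L_\tau(f)=\mathrm e^{\langle f-\xi,W_\tau\rangle-\tau\|f-\xi\|^2/2},\qquad Z_\tau=\sum_{S,f}w_SL_\tau(f).
$$

Then $m_\tau=Z_\tau^{-1}\sum_{S,f}w_SL_\tau(f)f$, and Itô's formula gives

$$
d\log Z_\tau=\langle m_\tau-\xi,dW_\tau\rangle-\tfrac12\|m_\tau-\xi\|^2d\tau .
$$

The integrand is bounded, so

$$
\mathbb E\int_\varepsilon^1\|m_\tau-\xi\|^2d\tau=2\,\mathbb E\log Z_\varepsilon-2\,\mathbb E\log Z_1 .
$$

*Step 3: the two endpoints.* The map $z\mapsto z^\beta$ is subadditive, and $\beta\ge1/2$. By (S8),

$$
\mathbb EZ_\varepsilon^\beta\le\sum_{S,f}w_S^\beta\,\mathrm e^{-\beta\varepsilon^2\|f-\xi\|^2/2}\le\sum_S\pi_S\le1 .
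$$

Jensen's inequality gives $\mathbb E\log Z_\varepsilon\le0$. Keeping one term of $Z_1$ gives $\mathbb E\log Z_1\ge\log w_S-\|f-\xi\|^2/2$.

Let the finite set of pairs increase to all pairs. The means $m_\tau$ converge pointwise. By Fatou's lemma and convexity, for every $S$ and every $f\in G_S$,

$$
\mathbb E\|\bar\xi-\xi\|^2\le\frac{\|f-\xi\|^2}\beta+\frac2{\beta^2}\Big(\log\frac1{\pi_S}+8\delta_S\log\frac1\varepsilon\Big).
$$

*Step 4: the oracle's support.* Let $S$ be the set of $k^*\le R$ pairs kept by the oracle. Then $x^*\in V_S$, so some $f\in G_S$ has $\|f-\xi\|^2\le2R+2\delta_S$. Lemma 8 gives $\delta_S\le C(R+s+1)$. Finally, $\log(1/\pi_S)\le h_{TM_n}(R)+2R+1$. ∎

**The regression step.** Condition on the pasts and on the Brownian bridge. Write $y=(e_t^+)_t$ and $\mu=(A\xi_t^-)_t$, so that $y\sim N(\mu,2I)$. Let $r=(I-H)y$ and $G=I-H_{tt}$, and note that $0\preceq G\preceq I$. By (12),

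$$
y_t-\hat f_t=Gr_t+(I-G^2)y_t .
$$

For $\gamma\in[0,1]$ and real $v,z$, the Cauchy–Schwarz inequality gives

$$
(\gamma v+(1-\gamma^2)z)^2\le v^2+(1-\gamma^2)z^2\le v^2+2(1-\gamma)z^2 .
$$

Applying this in an eigenbasis of $G$ and summing over $t$,

$$
\sum_t\|y_t-\hat f_t\|^2\le\|(I-H)y\|^2+2\sum_ty_t^\top H_{tt}y_t .
$$

The forecast $\hat f_t$ is independent of $y_t$. Taking expectations and cancelling $2nT$,

$$
\sum_t\mathbb E\|\mu_t-\hat f_t\|^2\le\|(I-H)\mu\|^2+2\operatorname{tr}H+2E\sum_t\|H_{tt}\|.
$$

The range of $H$ contains $(A\bar\xi_t)_t$, so the first term is at most $a^2\|\bar\xi-\xi^-\|^2$. Also, $\sum_t\|H_{tt}\|\le\operatorname{tr}H\le p$.

Let $Q$ project $\mathbb R^T$ onto the row space of the matrix $[\bar\xi_1\cdots\bar\xi_T]$. If $\mathcal A$ were the space of all matrices, $H$ would equal $Q\otimes I$. In general, $H\preceq Q\otimes I$, so $\sum_t\|H_{tt}\|\le\operatorname{tr}Q\le n$. Removing the conditioning,

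$$
\sum_t\mathbb E\|\xi_t^+-\hat f_t\|^2-nT=\sum_t\mathbb E\|\mu_t-\hat f_t\|^2\le a^2\,\mathbb E\|\bar\xi-\xi^-\|^2+2p+2E\min(p,n). \tag{S9}
$$

**The oracle.** Given the pasts, $R_{\rm dynamics}$ is the squared distance from $\mu+\zeta$ to a fixed subspace of dimension at most $p$. This gives the lower bound below, and the choice $A'=A$ gives the upper bound:

$$
nT-p\le\mathbb ER_{\rm dynamics}\le nT+a^2R. \tag{S10}
$$

Lemma 9, (S9) and (S10) prove (10). ∎

## S.5 Proof of Theorem 6

Every forecast $\hat f_t$ is independent of $\zeta_t$. Hence $\rho$ is the minimax value of $T^{-1}\sum_t\mathbb E\|A\xi_t^--\hat f_t\|^2$.

**Upper bounds.** The zero forecast gives $\rho\le E$. Next, let $\mathcal L_0$ be the cardinal basis, $\mathcal U$ the orthogonal group, and $\mathcal A$ the space of all matrices. Then $M_n=n$, $s=p=n^2$ and $R\le kT$. Lemma 9 and (S9) give

$$
\rho\le\frac{2h_n(k)}{(1-\varepsilon)^2}+C\Big(k+\frac{n^2}T\Big)\log\frac1\varepsilon+\frac{2n(n+E)}T .
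$$

Taking $\varepsilon=1/2$ gives the rate. Taking the stated limit, and then letting $\varepsilon\to0$, gives the constant 2.

**The cost of locating the structure.** Let $A=I$ and use the cardinal basis. In each window, form $k$ disjoint blocks of $L=\lfloor n/k\rfloor$ coordinates. Independently in each block, place one spike $\pm\eta$ with uniform position and sign, where $k\eta^2\le E$. Among the data available to $\hat f_t$, only $e_t^-$ carries information about $\xi_t^-$.

In one block, let $\xi$ be the signal, $m$ its posterior mean, and $q$ the posterior probability of the true position and sign. The Bayes risk is

$$
\eta^2-\mathbb E\langle\xi,m\rangle\ge\eta^2(1-\mathbb Eq).
$$

By symmetry, we may take the observation to be $(\eta+z_1,z_2,\dots,z_L)$, with independent standard normal $z_j$. Put $Z=\max(0,|z_2|,\dots,|z_L|)$. If $\eta+z_1\le Z$, another hypothesis is at least as likely as the truth, so $q\le1/2$.

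The probability that $\sqrt{\log(2L)}+z_1\le Z$ is positive for each $L$. It tends to one, because $Z/\sqrt{2\log L}\to1$ in probability. It is therefore bounded below by an absolute constant. Choosing $\eta^2=\min(\log(2L),E/k)$ gives

$$
\rho\ge c\min(E,h_n(k)). \tag{S11}
$$

For $L\ge2$, we also have $q\le\exp\{\eta(\eta+z_1-Z)\}$. Under the asymptotic conditions of the theorem, take $\eta^2=\gamma\log L$ with fixed $0<\gamma<2$. Then $q\to0$ in probability, so $\rho\ge(\gamma-o(1))k\log(n/k)$. Letting $\gamma\uparrow2$ gives the exact constant.

**The cost of learning the motion.** Let $\varphi_1,\dots,\varphi_n$ be the cardinal basis, and put $\kappa=\sqrt{nE}$. Draw independent uniform vectors $v_i\in\{\pm\eta\}^n$, where $n\eta^2\le E$, and set $A\varphi_i=v_i/\kappa$. The Frobenius norm of $A$ is at most one. Each past will be either $0$ or some $\kappa\varphi_i$, so these instances lie in $\Theta$.

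First take $\eta^2=E/n$. Let $\xi_t^-=\kappa\varphi_t$ for $t\le\min(n,T)$, and let the other pasts be zero. Then $v_t$ is independent of all data available to $\hat f_t$, so

$$
\rho\ge E\min(1,n/T). \tag{S12}
$$

This settles the case $T\le n$.

For $T>n$, give every window a past $\kappa\varphi_i$, using each $i$ at most $2T/n$ times. Take $\eta^2=\min(E/n,n/T)$. Each entry of $v_i$ is observed at most $2T/n$ times in noise of variance 2. Deciding its sign is thus at least as hard as distinguishing $N(1,1)$ from $N(-1,1)$, and its Bayes risk is at least $c\eta^2$. Summing over coordinates,

$$
\rho\ge c\min(E,n^2/T). \tag{S13}
$$

The largest of (S11), (S12) and (S13) is at least a constant times the claimed rate.

Finally, (S10) gives $-n^2/T\le\mathbb ER_{\rm dynamics}/T-n\le k$ uniformly on $\Theta$. Both bounds are $o(k\log(n/k))$ in the asymptotic regime, which proves the last statement. ∎
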